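# The scale constant in three-class ROC analysis: the exact range of the variance of the empirical VUS and the limits of the chi-squared approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent empirical likelihood pivot for the volume under the ROC surface (VUS) treats the empirical VUS as a binomial proportion, up to an unknown scale constant. This article determines which values the constant can take. For all class sizes of at least two, we find the minimum variance of the empirical VUS over all distributions with a given VUS $\gamma$, and we characterize the minimizers. This is the three-sample counterpart of the Birnbaum–Klose lower bound for the Mann–Whitney statistic. In a balanced study with $\gamma\ge 3/4$, the minimum has a closed form and is attained by three equally spaced uniform distributions. We then show that, with $n$ subjects, the chi-squared approximation holds uniformly over distributions if and only if $n\gamma^{5/3}(1-\gamma)^{3/2}\to\infty$. The binomial condition $n\gamma(1-\gamma)\to\infty$ is not enough: under it, coverage can tend to zero. We also obtain the threshold for any number of classes.

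*Key words:* Birnbaum–Klose inequality; Effective sample size; Empirical likelihood; ROC surface; VUS.

## 1. Introduction

A likelihood ratio built for one sampling model is often used under another, after multiplication by a constant that restores its $\chi^2$ limit. The constant is usually regarded as a nuisance. Yet it measures the information in the study, and its behaviour near the boundary of the parameter space decides whether the approximation can be trusted. We examine this constant in three-class receiver operating characteristic (ROC) analysis.

Let $Y_1,Y_2,Y_3$ be independent test results from three ordered disease classes, with distributions $F_1,F_2,F_3$. The volume under the ROC surface is $\gamma=\Pr(Y_1<Y_2<Y_3)$. From independent samples of sizes $n_1,n_2,n_3$, it is estimated without bias by

$$
\hat\gamma=\frac1{n_1n_2n_3}\sum_{i,j,l}\mathrm I(Y_{1i}<Y_{2j}<Y_{3l})
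$$

(Nakas and Yiannoutsos, 2004). Put $n=n_1+n_2+n_3$ and $m=\min_d n_d$. To, Adimari and Chiogna (2023) base confidence intervals on

$$
\ell(\gamma)=2n\left\{\hat\gamma\log\frac{\hat\gamma}{\gamma}+(1-\hat\gamma)\log\frac{1-\hat\gamma}{1-\gamma}\right\}.\tag{1.1}
$$

For fixed distributions they prove that $w\ell(\gamma)\to\chi^2_1$ in law for a finite constant $w>0$, which they estimate through a bootstrap median. Since (1.1) is the binomial log-likelihood ratio, the study behaves like $nw$ Bernoulli trials. Two questions follow. Which values can $w$ take at a given VUS? Does the binomial condition $n\gamma(1-\gamma)\to\infty$ still guarantee the approximation?

For two classes, the first question has a classical answer. Van Dantzig (1951) and Birnbaum and Klose (1957) gave sharp upper and lower bounds for the variance of the Mann–Whitney statistic in terms of its mean. Halperin, Gilbert and Lachin (1987) and Mee (1990) built intervals on a binomial analogy of the same kind. More recently, Brunner and Konietschke (2024) proved an empirical version of the upper bound.

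For three classes, the upper bound $\gamma(1-\gamma)/m$ follows at once from the decomposition of Hoeffding (1948), and we claim no novelty for it. The lower bound is harder, because the middle class enters both comparisons. We know of no sharp lower bound in this case. The empirical likelihood methods of Wan (2012) and To, Adimari and Chiogna (2023) are justified for fixed distributions, and so leave the second question open as well.

This paper answers both questions. The main step is a change of scale that turns the minimization of the variance into a convex problem, which can then be solved exactly.

Section 2 states the results. Section 3 compares them with published coverage figures, and Section 4 applies them to the planning of a study. Section 5 discusses extensions. All proofs are in the Supplementary Material that follows.

## 2. The proposal

### 2.1 The range of the variance of the empirical VUS

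The distributions are arbitrary unless stated otherwise. We assume $0<\gamma<1$ and $n_d\ge2$. For $0<s<1$, let

$$
u(s)=\Pr\{Y_1<F_2^{-1}(s)\},\qquad v(s)=\Pr\{Y_3>F_2^{-1}(s)\},\qquad x(s)=\int_0^s uv .
$$

On the interval where $uv>0$, the variable $x$ increases from $0$ to $\gamma$. We call $(u,v)$, regarded as a function of $x\in(0,\gamma)$, the *profile* of the test. On this scale $\mathrm{Var}(\hat\gamma)$ is convex in $(\log u,\log v)$, as in geometric programming (Duffin, Peterson and Zener, 1967).

Put $a_d=1/n_d$ and $\omega=2(1-a_2)$, and define

$$
P(u)=1-a_1+\frac{a_1}{u},\qquad Q(v)=1-a_3+\frac{a_3}{v},\qquad g(u,v)=a_2\,uv\,P(u)Q(v),
$$

$$
\Phi_\mu(r,t;u,v)=rP(u)+tQ(v)+g(u,v)+\frac{\mu}{uv}.
$$

Let $\Omega(\lambda,\mu)$ be the set of $(r,t)\in[0,\infty)^2$ such that $\Phi_\mu(r,t;u,v)<\lambda$ for some $(u,v)\in(0,1]^2$. It is a bounded union of right triangles. We write $|\Omega(\lambda,\mu)|$ for its area.

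**Theorem 2.1.** *Over all triplets of distributions with VUS $\gamma$, the values of $\mathrm{Var}(\hat\gamma)$ form the interval $[V_*(\gamma),\,\gamma(1-\gamma)/m]$, where*

$$
V_*(\gamma)=\max_{\lambda,\mu\ge0}\left\{\lambda\gamma-\mu-\frac{|\Omega(\lambda,\mu)|}{\omega}\right\}-\gamma^2 .\tag{2.1}
$$

*Every value is attained by continuous distributions. The profile attaining $V_*(\gamma)$ is unique up to null sets. For a maximizing pair $(\lambda,\mu)$, wherever $u<1$ and $v<1$ it lies on the quintic curve*

$$
\{1+(n_1-1)u+(n_3-1)v\}\left\{g(u,v)-\frac{\mu}{uv}\right\}=\lambda .\tag{2.2}
$$

The proof is given in Sections A and B. An optimization over three unknown distributions is thus reduced to one over two numbers, and every pair $(\lambda,\mu)$ supplies a valid lower bound.

### 2.2 A closed form for accurate tests

When the VUS is large enough, the curved part (2.2) is absent. Let $N_d=n_d-1$. For $\kappa\ge0$ and $d=1,3$, define

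$$
\delta_d=\left(1-\kappa\sqrt{n_d/N_d}\right)_+,\qquad s_d=\frac{N_d\delta_d}{N_2},\qquad e_d=\frac{s_d\delta_d}{2}.
$$

**Corollary 2.2.** *If $s_1+s_3\le1$ and $\gamma=1-e_1-e_3<1$, then*

$$
V_*(\gamma)=\sum_{d=1,3}\frac{e_d\left\{1+\frac43N_d\delta_d-(n_d+N_2)e_d\right\}}{n_dn_2}-\frac{2e_1e_3}{n_2}.\tag{2.3}
$$

*The minimum is attained when $Y_1$, $Y_2$ and $Y_3$ are uniform on $(s_1-N_1/N_2,\ s_1)$, $(0,1)$ and $(1-s_3,\ 1-s_3+N_3/N_2)$, respectively.*

*In particular, if $n_1=n_2=n_3=k$ and $\varepsilon=1-\gamma\le1/4$, then*

$$
V_*(\gamma)=\frac1{k^2}\left\{\varepsilon+\frac43(k-1)\varepsilon^{3/2}-\frac{3k-1}{2}\varepsilon^2\right\}.\tag{2.4}
$$

*This is attained by three uniform distributions of unit length, with successive shifts $1-\sqrt\varepsilon$.*

See Section C for the proof. In every design, the corollary covers all $\gamma$ sufficiently close to 1. When $\delta_3=0$, formula (2.3) reduces to the two-sample expression of Birnbaum and Klose (1957).

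### 2.3 The range of the scale constant

Let $h_d(y)=\Pr(Y_1<Y_2<Y_3\mid Y_d=y)$ and $\zeta_d=\mathrm{Var}\{h_d(Y_d)\}$. Suppose that $n_d/n\to\rho_d>0$. Then $w=\gamma(1-\gamma)/\sigma^2$, where $\sigma^2=\sum_d\zeta_d/\rho_d$. Define

$$
\Psi_\mu(x;u,v)=\frac{2x}{\rho_1u}+\frac{uv}{\rho_2}+\frac{2(\gamma-x)}{\rho_3v}+\frac{\mu}{uv}.
$$

**Theorem 2.3.** *Over all triplets with VUS $\gamma$, the values of $w$ form the interval $[\min_d\rho_d,\ \gamma(1-\gamma)/\sigma_*^2(\gamma)]$, where*

$$
\sigma_*^2(\gamma)=\max_{\mu\ge0}\left\{\int_0^\gamma\min_{0<u,v\le1}\Psi_\mu(x;u,v)\,dx-\mu\right\}-\gamma^2\sum_d\frac1{\rho_d}.\tag{2.5}
$$

*Moreover, with $\varepsilon=1-\gamma$:*

*(a) If $2\varepsilon\le\min\{\rho_2/(1-\rho_2),\,(1-\rho_2)/\rho_2\}$, then*

$$
\sigma_*^2(\gamma)=\frac{4\sqrt2\,\varepsilon^{3/2}}{3\sqrt{\rho_2(1-\rho_2)}}-\frac{\varepsilon^2}{\rho_2(1-\rho_2)}.
$$

*(b) As $\gamma\to0$, $\sigma_*^2(\gamma)\sim3\,\mathrm B(\tfrac43,\tfrac43)\{4/(\rho_1\rho_2\rho_3)\}^{1/3}\gamma^{5/3}$, where $\mathrm B$ is the beta function.*

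*(c) For an absolute constant $c>0$, $\sigma_*^2(\gamma)\ge c\,\gamma^{5/3}(1-\gamma)^{3/2}$.*

The proof is given in Sections D and E. In a balanced design with $\gamma\ge3/4$, the range is

$$
\frac13\le w\le\frac{2\gamma}{8\sqrt\varepsilon-9\varepsilon}.\tag{2.6}
$$

A study of an accurate test can therefore be worth more Bernoulli trials than it has subjects.

### 2.4 Uniform validity of confidence intervals for the VUS

Let $\ell^*$ be (1.1) with $(\hat\gamma,\gamma)$ replaced by $(\hat\gamma^*,\hat\gamma)$, where $\hat\gamma^*$ is computed from a within-class bootstrap sample. With $\mathrm{Med}^*$ denoting the conditional median, put

$$
\hat w=\frac{\mathrm{Med}(\chi_1^2)}{\mathrm{Med}^*(\ell^*)},\qquad \mathcal R_\alpha=\{\gamma:\hat w\ell(\gamma)\le\chi^2_{1,1-\alpha}\}.
$$

We take $\mathcal R_\alpha=\{\hat\gamma\}$ if the denominator is zero or undefined. This is the interval of To, Adimari and Chiogna (2023) in idealized form: the bootstrap has no Monte Carlo error, no resamples are discarded, and the exact $\chi^2_1$ median replaces the approximation $(7/9)^3$.

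We now let the distributions vary with $n$. Write $\mathcal F_n$ for the set of triplets with VUS $\gamma_n$, and put

$$
w_n=\frac{\gamma_n(1-\gamma_n)}{n\sum_d\zeta_d/n_d},\qquad \Lambda_n=n\gamma_n^{5/3}(1-\gamma_n)^{3/2}.
$$

**Theorem 2.4.** *Let $n_d/n\to\rho_d>0$ and $n\gamma_n(1-\gamma_n)\to\infty$.*

*(i) If $\Lambda_n\to\infty$, then along every sequence of triplets from $\mathcal F_n$, $w_n\ell(\gamma_n)\to\chi_1^2$ in law and $\hat w/w_n\to1$ in probability. Hence the coverage of $\mathcal R_\alpha$ tends to $1-\alpha$ uniformly over $\mathcal F_n$.*

*(ii) If $\liminf\Lambda_n<\infty$, there is a sequence of continuous triplets from $\mathcal F_n$ along which no constants $c_n$ make $c_n\ell(\gamma_n)$ converge in law to $\chi_1^2$.*

*(iii) If $\Lambda_n\to0$, the infimum of the coverage of $\mathcal R_\alpha$ over $\mathcal F_n$ tends to zero.*

See Section F for the proof. For accurate tests, the approximation thus requires $1-\gamma\gg n^{-2/3}$, whereas the binomial analogy suggests $1-\gamma\gg n^{-1}$. The reason is that the standard error can be as small as a multiple of $(1-\gamma)^{3/4}n^{-1/2}$, while one badly misplaced subject moves $\hat\gamma$ by an amount of order $1/n$.

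## 3. Numerical study

We ran no new simulations. Table 1 evaluates our formulas for the six scenarios with $\gamma\ge3/4$ in Tables 7–9 of To, Adimari and Chiogna (2023). It also reproduces the coverage reported there for their 95% interval with $k$ subjects per class.

**Table 1.** Upper limit in (2.6), the index $k\varepsilon^{3/2}$, and published coverage.

| Scenario | $\gamma$ | Largest $w$ | Index, $k=30$ | Coverage, $k=30$ | Index, $k=100$ | Coverage, $k=100$ |
|---|---|---|---|---|---|---|
| 5 | 0.868 | 1.01 | 1.44 | 0.936 | 4.80 | 0.937 |
| 8 | 0.869 | 1.01 | 1.42 | 0.941 | 4.74 | 0.949 |
| 2 | 0.881 | 1.04 | 1.23 | 0.939 | 4.11 | 0.943 |
| 9 | 0.917 | 1.18 | 0.72 | 0.931 | 2.39 | 0.939 |
| 6 | 0.927 | 1.23 | 0.59 | 0.912 | 1.97 | 0.944 |
| 3 | 0.959 | 1.53 | 0.25 | 0.898 | 0.83 | 0.925 |

The four settings with an index below 1 have the four lowest coverages. This agreement is only descriptive, since Theorem 2.4 is asymptotic and concerns the worst case.

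## 4. An illustrative example

Suppose that a balanced study is planned for a test with anticipated VUS 0.9, and that a standard error of at most 0.025 is required. The variance must then not exceed $6.25\times10^{-4}$.

The upper bound in Theorem 2.1 shows that 144 subjects per class always suffice. By (2.4), the minimum variance is $6.35\times10^{-4}$ at $k=45$ and $6.20\times10^{-4}$ at $k=46$, and it decreases with $k$. Thus no distributions with this VUS allow fewer than 46 subjects per class, and three uniform distributions with shifts 0.684 need exactly 46. Any model-based calculation of the required class size must return a value between 46 and 144.

## 5. Discussion

We have found the exact range of the variance of the empirical VUS, the exact range of the scale constant, and the condition under which the $\chi^2$ approximation is uniformly valid. We close with two extensions.

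**The hypervolume under the ROC manifold.** Sections E and F are written for any fixed number $M\ge2$ of classes, with $\gamma=\Pr(Y_1<\dots<Y_M)$. They prove Theorem 2.4 with

$$
\Lambda_n=n\gamma_n^{2-1/M}(1-\gamma_n)^{3/2}.
$$

For $M\ge4$ we obtain the order of the minimum of $\sum_d\zeta_d$ but not its exact value, because our convex formulation uses the fact that there is only one middle class.

**Ties.** Our results allow atoms, with ties counted as misorderings. If ties receive fractional credit, no positive lower bound holds in general. For example, if $Y_1$ and $Y_2$ equal the same constant and $Y_3$ is larger, the tie-corrected estimator is identically $1/2$. A sharp bound for that estimator would have to involve the probability of ties.

## Supplementary Material

### A. Variances in terms of the profile

We now call any measurable map $(u,v):(0,\gamma)\to(0,1]^2$ a profile, provided that

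$$
L=\int_0^\gamma\frac{dx}{uv}<\infty .
$$

A profile is *feasible* if $L\le1$. It is *monotone* if $u$ is nondecreasing and $v$ is nonincreasing. The profile of a triplet has both properties, because $ds=dx/(uv)$.

Conversely, take a monotone feasible profile and put $s(x)=1-L+\int_0^x(uv)^{-1}$. The points $(u(x),s(x),1-v(x))$ are nondecreasing in each coordinate. Add the points $(0,0,0)$, $(0,1-L,0)$ and $(1,1,1)$, and fill all gaps by segments. Parametrize the resulting path by the sum of its coordinates. The three coordinates are then continuous distribution functions with the given profile.

Let $\hat u(s)$ and $\hat v(s)$ be the empirical versions of $u(s)$ and $v(s)$. Then $\hat\gamma$ is the average of $\hat u\hat v$ at $n_2$ independent uniform points. For $s\le s'$ in the interval where $uv>0$,

$$
E\,\hat u(s)\hat u(s')=u(s)u(s')P(u(s')),\qquad E\,\hat v(s)\hat v(s')=v(s)v(s')Q(v(s)).
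$$

The product of these two expectations vanishes if either point is outside that interval. Separating the diagonal terms of $\hat\gamma^2$ and changing variables to $x$ gives

$$
E\hat\gamma^2=J:=\omega K+\int_0^\gamma g\,dx,\qquad K=\iint_{x<x'}Q(v(x))P(u(x'))\,dx\,dx' .\tag{A.1}
$$

Similarly, $Eh_1(Y_1)^2=2\iint_{s<s'}u(s)v(s)v(s')\,ds\,ds'$ and $h_2=uv$. By the same change of variables and by symmetry,

$$
\zeta_1+\gamma^2=\int_0^\gamma\frac{2x}{u}\,dx,\qquad \zeta_2+\gamma^2=\int_0^\gamma uv\,dx,\qquad \zeta_3+\gamma^2=\int_0^\gamma\frac{2(\gamma-x)}{v}\,dx.\tag{A.2}
$$

Finally, for any number of classes, the Hoeffding decomposition gives $\mathrm{Var}(\hat\gamma)=\sum_D\zeta_D/\prod_{d\in D}n_d$. Here $D$ runs over the nonempty sets of classes, $\zeta_D\ge0$, $\zeta_{\{d\}}=\zeta_d$ and $\sum_D\zeta_D=\gamma(1-\gamma)$. Hence

$$
\hat\gamma-\gamma=\sum_d\frac1{n_d}\sum_i\{h_d(Y_{di})-\gamma\}+\Delta,\qquad E\Delta^2\le\frac{\gamma(1-\gamma)}{m^2},\qquad \mathrm{Var}(\hat\gamma)\le\frac{\gamma(1-\gamma)}m,\tag{A.3}
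$$

where $\Delta$ is uncorrelated with the linear part.

### B. Proof of Theorem 2.1

**Step 1: a minimizer and a multiplier.** Use $(\log u,\log v)$ as variables. The integrands of $J$ and $L$ are positive combinations of exponentials of linear forms, so both functionals are convex. Moreover, $J$ is strictly convex, because $g$ contains positive multiples of $u$ and of $v$. It is finite, because $1\le P,Q\le1/(uv)$.

By Fatou's lemma, $J$ and $L$ are lower semicontinuous in the norm of $L^2(0,\gamma)^2$. The feasible profiles form a bounded, closed, convex subset of that space. Hence $J$ has a unique minimizer among all feasible profiles, monotone or not.

The constant profile $(1,1)$ has $L=\gamma<1$, so the convex constraint is strictly feasible. The Lagrange multiplier theorem (Luenberger, 1969, Section 8.3) therefore gives $\mu\ge0$ such that the minimizer also minimizes $J+\mu L$ over all profiles, and $\mu(1-L)=0$.

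**Step 2: a pointwise condition, and monotonicity.** Put

$$
r(x)=\omega\int_0^xQ,\qquad t(x)=\omega\int_x^\gamma P .
$$

Let $x$ be a Lebesgue point of $P$, $Q$, $g$ and $1/(uv)$. Replace the profile on $(x,x+\delta)$ by a constant $(u',v')$. This changes $J+\mu L$ by

$$
\delta\{\Phi_\mu(r(x),t(x);u',v')-\Phi_\mu(r(x),t(x);u(x),v(x))\}+o(\delta).
$$

Thus, for almost every $x$,

$$
(u(x),v(x))\ \text{ minimizes }\ \Phi_\mu(r(x),t(x);\cdot,\cdot)\ \text{ on }(0,1]^2 .\tag{B.1}
$$

For $r,t>0$, the function $\Phi_\mu$ is strictly convex in $(\log u,\log v)$ and tends to infinity as $u\to0$ or $v\to0$. Its minimizer is therefore unique and continuous in $(r,t)$. We choose the version of the profile for which (B.1) holds everywhere.

Monotonicity follows by the exchange argument of Topkis (1978). Let $x<x'$, so that $r(x)<r(x')$ and $t(x)>t(x')$, and let $(u,v)$ and $(u',v')$ be the two minimizers. Use instead $(u\wedge u',v\vee v')$ at $x$ and $(u\vee u',v\wedge v')$ at $x'$.

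This does not increase the sum of the two objectives. Indeed, $P$ and $Q$ are decreasing, and $g+\mu/(uv)$ has a positive mixed derivative. By uniqueness, $u\le u'$ and $v\ge v'$. The minimizer is therefore monotone, and by Section A it is the profile of a continuous triplet.

**Step 3: the value.** Consider any feasible profile satisfying (B.1) and $\mu(1-L)=0$. Let $H(r,t)=\min_{u,v}\Phi_\mu$. On $(0,\infty)^2$, the envelope theorem shows that $H$ is continuously differentiable, with gradient $(P,Q)$ evaluated at the minimizer. Hence

$$
\frac d{dx}H(r(x),t(x))=P\cdot\omega Q-Q\cdot\omega P=0 ,
$$

and $H$ equals a constant $\lambda>0$ along the curve $(r(x),t(x))$.

This curve joins the two axes, and $H$ is strictly increasing in each argument. Up to a null set, $\Omega(\lambda,\mu)$ is therefore the region below the curve. Thus $|\Omega(\lambda,\mu)|=\int t\,dr=\omega^2K$.

Now integrate $\Phi_\mu=\lambda$ over $x$. Since $\int rP=\int tQ=\omega K$ and $\mu L=\mu$, we obtain $\lambda\gamma=J+\omega K+\mu$. That is,

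$$
J=\lambda\gamma-\mu-|\Omega(\lambda,\mu)|/\omega .\tag{B.2}
$$

Where $u,v<1$, both partial derivatives of $\Phi_\mu$ vanish. The equation for $u$ gives

$$
rP=(n_1-1)u\,g-\{1+(n_1-1)u\}\frac{\mu}{uv}.
$$

The equation for $v$ gives the symmetric expression for $tQ$. Substituting both in $\Phi_\mu=\lambda$ yields (2.2).

**Step 4: every pair gives a lower bound.** This step is a planar case of the reversed Minkowski inequality for coconvex sets (Khovanskiĭ and Timorin, 2014). We prove it directly.

Fix any $\lambda,\mu\ge0$ and any monotone feasible profile. The complement of $\Omega=\Omega(\lambda,\mu)$ in the quadrant is closed, convex and closed upwards, and it contains $\{r+t\ge\lambda\}$. It thus has the form $\{r\ge\varrho(t)\}$, with $\varrho$ convex, nonincreasing and zero for $t\ge\lambda$.

Put $\phi(z)=\min_{t\ge0}\{\varrho(t)+zt\}$. This function is concave and nondecreasing, with $\phi(0+)=0$. Its derivative is the generalized inverse of $-\varrho'$. Therefore

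$$
\frac12\int_0^\infty\phi'(z)^2\,dz=-\int_0^\infty t\varrho'(t)\,dt=\int_0^\infty\varrho(t)\,dt=|\Omega|.
$$

Let $z(x)=Q/P$, which is nondecreasing in $x$, and let $G(y)=\int_0^\gamma P\,\mathrm I\{z(x)>y\}\,dx$. Then

$$
\int_0^\infty G(y)^2\,dy=\iint P(u(x))P(u(x'))\min\{z(x),z(x')\}\,dx\,dx'=2K .
$$

Every point outside $\Omega$ satisfies $\Phi_\mu\ge\lambda$ for all $(u,v)$. Hence $\lambda\le P\phi(z)+g+\mu/(uv)$ at each $x$. Integrating and using $L\le1$ gives

$$
\lambda\gamma-\mu\le\int_0^\infty\phi'G+\int_0^\gamma g\le\frac1{2\omega}\int_0^\infty\phi'^2+\frac\omega2\int_0^\infty G^2+\int_0^\gamma g=\frac{|\Omega|}\omega+J .
$$

Together with (B.2), this proves (2.1). It also shows that any profile as in Step 3 is optimal.

**Step 5: the rest of the interval.** The upper bound is in (A.3). By (A.1), it is attained by the constant profile $(\gamma,1)$, $(1,1)$ or $(1,\gamma)$, according as $m$ equals $n_1$, $n_2$ or $n_3$.

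Interpolate linearly in $(\log u,\log v)$ between this profile and the minimizer. Monotonicity and feasibility are preserved, and $J$ varies continuously by dominated convergence. All intermediate values are therefore attained. ∎

### C. Proof of Corollary 2.2

On the $s$ scale, the stated uniform distributions have

$$
u(s)=\min\{1,\ 1-\delta_1+sN_2/N_1\},\qquad v(s)=\min\{1,\ 1-\delta_3+(1-s)N_2/N_3\}.
$$

Since $s_1+s_3\le1$, at most one of $u$ and $v$ is below 1 at any point. The VUS is thus $1-e_1-e_3$, and $L=1$.

We verify (B.1) with $\mu=a_2\kappa^2$. We have

$$
u^2\,\partial_u\Phi_\mu=a_2(1-a_1)u^2\{a_3+(1-a_3)v\}-\mu/v-a_1r .\tag{C.1}
$$

Put $u_0=1-\delta_1$. For $s<s_1$, we have $v=1$ and $r=\omega x$, with $x=N_1(u^2-u_0^2)/(2N_2)$. Also $\mu=a_2(1-a_1)u_0^2$ when $\delta_1>0$. Hence (C.1) vanishes on this interval.

For $s>s_1$, we have $u=1$, and (C.1) is nonincreasing in $s$. It starts from zero if $\delta_1>0$. If $\delta_1=0$, it is nonpositive throughout, because then $\mu\ge a_2(1-a_1)$.

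The conditions for $v$ are symmetric. By convexity, these first-order conditions imply (B.1), so the profile is optimal.

It remains to compute the variance. We have $\hat\gamma=1-\hat e_1-\hat e_3$, where $\hat e_1$ and $\hat e_3$ are the proportions of pairs with $Y_1>Y_2$ and with $Y_2>Y_3$. For $d=1,3$, the conditional probability of such a misordering has second moment $\frac23e_ds_d$ given $Y_d$, and $\frac23e_d\delta_d$ given $Y_2$. The two-sample variance formula gives

$$
n_dn_2\mathrm{Var}(\hat e_d)=e_d(1-e_d)+N_2\left(\tfrac23e_ds_d-e_d^2\right)+N_d\left(\tfrac23e_d\delta_d-e_d^2\right).
$$

Since $(1-u)(1-v)=0$, we also have $\mathrm{Cov}(\hat e_1,\hat e_3)=-e_1e_3/n_2$. This proves (2.3). In the balanced case, $\delta_d=s_d=\sqrt\varepsilon$ and $e_d=\varepsilon/2$, which gives (2.4). ∎

### D. Proof of Theorem 2.3

By (A.2),

$$
\sigma^2+\gamma^2\sum_d\rho_d^{-1}=\int_0^\gamma\Psi_0(x;u(x),v(x))\,dx .
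$$

Since $L\le1$, every $\mu\ge0$ in (2.5) gives a lower bound for $\sigma^2$.

Steps 1 and 2 of Section B apply with $\Psi_\mu$ in place of $\Phi_\mu$. This is because $\Psi_\mu$ is strictly convex in $(\log u,\log v)$, the coefficient of $1/u$ increases with $x$, and that of $1/v$ decreases. They give a monotone feasible profile that minimizes $\Psi_\mu$ pointwise, with $\mu(1-L)=0$. This profile attains (2.5). Step 5 then gives the whole range of $\sigma^2$, and hence that of $w$.

For (a), put $\delta=\{2\varepsilon\rho_2/(1-\rho_2)\}^{1/2}$. Use the profile of Section C with $\delta_1=\delta_3=\delta$ and with $\rho_d$ in place of $N_d$. The hypothesis says exactly that $\delta\le1$ and $s_1+s_3\le1$.

With $\mu=(1-\delta)^2/\rho_2$, the quantity

$$
u^2\partial_u\Psi_\mu=u^2v/\rho_2-\mu/v-2x/\rho_1
$$

vanishes for $s<s_1$ and is nonpositive afterwards. The same holds symmetrically for $v$, so the profile is optimal. Here $e_d=\varepsilon\rho_d/(1-\rho_2)$ and $\zeta_d=\frac23e_ds_d-e_d^2$ for $d=1,3$, while $\zeta_2=\frac23\delta\varepsilon-\varepsilon^2$. Summing $\zeta_d/\rho_d$ gives (a).

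For (b), let $C$ be the stated constant. The arithmetic–geometric mean inequality gives

$$
\int_0^\gamma\Psi_0\,dx\ge3\int_0^\gamma\left\{\frac{4x(\gamma-x)}{\rho_1\rho_2\rho_3}\right\}^{1/3}dx=C\gamma^{5/3}.
$$

For the converse, define $U,V$ on $(0,1)$ by

$$
\frac{2y}{\rho_1U}=\frac{UV}{\rho_2}=\frac{2(1-y)}{\rho_3V}.
$$

Then $U\propto y^{2/3}(1-y)^{-1/3}$ is increasing, and $V\propto(1-y)^{2/3}y^{-1/3}$ is decreasing. Let $U_j,V_j$ be their truncations to $[1/j,j]$. For small $\gamma$, the profile $\gamma^{1/3}(U_j(x/\gamma),V_j(x/\gamma))$ is monotone and feasible. It gives $\int\Psi_0=C_j\gamma^{5/3}$, and $C_j\to C$ by dominated convergence. This proves (b).

Part (c) follows from $\sigma^2\ge\sum_d\zeta_d$ and the next lemma. ∎

### E. The order of the minimum variance for $M$ classes

From now on there are $M\ge2$ classes, with $\gamma$, $h_d$ and $\zeta_d$ defined in the obvious way. Put $\zeta=\sum_d\zeta_d$.

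**Lemma E.1.** *There is $c_M>0$ such that $\zeta\ge c_M\gamma^{2-1/M}(1-\gamma)^{3/2}$ for all distributions.*

*Proof.* Attach independent uniform variables $U_d$ and order the vectors $(Y_d,-d,U_d)$ lexicographically. This does not change the event $Y_1<\dots<Y_M$. After applying the sum of the resulting distribution functions, we may assume that $F_1(y)+\dots+F_M(y)=y$ on $[0,M]$. Below, $c$ denotes positive constants depending only on $M$.

*Small $\gamma$.* For this step, let the $F_d$ be any finite atomless measures, and allow $M=1$. Let $\nu$ be their product restricted to $\{y_1<\dots<y_M\}$. It has mass $\gamma$ and marginals $h_d\,dF_d$. Put $\eta_M=3^{-M}$. We claim that

$$
\nu\{h_d(y_d)>A_d\}\le\eta_M\gamma\ \text{ for all }d\quad\Longrightarrow\quad\prod_dA_d\ge c\,\gamma^{M-1}.
$$

For $M=1$ this holds because $h_1=1$. For $M\ge2$, choose $q$ with $\nu(y_2\le q)=2\eta_M\gamma$. Then

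$$
\eta_M\gamma\le\nu\{y_1<q,\ h_1(y_1)\le A_1\}\le A_1F_1(q).
$$

Remove class 1 and replace $dF_2$ by $F_1\,dF_2$. This preserves $\gamma$, the remaining marginals of $\nu$, and $h_3,\dots,h_M$. It replaces $h_2$ by $h_2/F_1$, which is at most $A_1A_2/(\eta_M\gamma)$ outside a set of $\nu$-measure at most $3\eta_M\gamma=\eta_{M-1}\gamma$. The claim follows by induction.

Return to probability measures, for which $\int h_d\,d\nu=\zeta_d+\gamma^2$. By Markov's inequality we may take $A_d=(\zeta_d+\gamma^2)/(\eta_M\gamma)$. This gives

$$
\prod_d(\zeta_d+\gamma^2)\ge c\,\gamma^{2M-1}.\tag{E.1}
$$

Hence $\zeta\ge c\gamma^{2-1/M}-\gamma^2$, which proves the lemma for small $\gamma$.

*Small $\varepsilon=1-\gamma$.* For some $d$, we have $\Pr(Y_{d+1}<Y_d)\ge\varepsilon/M$. Apply (E.1) with two classes to the pair $(Y_{d+1},Y_d)$. The two conditional probabilities for this pair are bounded by $1-h_{d+1}$ and $1-h_d$. Since $E(1-h_j)^2=\zeta_j+\varepsilon^2$, we obtain $\zeta+\varepsilon^2\ge c\varepsilon^{3/2}$. This proves the lemma for small $\varepsilon$.

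*Intermediate values.* The normalized $F_d$ are 1-Lipschitz, so they form a compact set under uniform convergence. On this set $\gamma$ and $\zeta$ are continuous. It therefore suffices to show that $\zeta=0$ and $\gamma>0$ imply $\gamma=1$.

In that case, $h_d=\gamma$ on the support of $F_d$, and $\nu/\gamma$ has marginals $F_d$. Let $[p,q]$ be the convex hull of the support of $F_1$. The equality $h_1(p)=h_1(q)$ gives $\nu(y_2\le q)=0$, and hence $F_2(q)=0$. Thus $Y_1<Y_2$ almost surely. Dropping class 1 and repeating the argument gives $\gamma=1$. ∎

### F. Proof of Theorem 2.4

We work with $M$ classes and $\Lambda_n=n\gamma_n^{2-1/M}(1-\gamma_n)^{3/2}$.

**Preliminaries.** By (A.3), $(\hat\gamma-\gamma_n)/\{\gamma_n(1-\gamma_n)\}\to0$ in probability. Taylor expansion therefore gives

$$
\ell(\gamma_n)=\frac{n(\hat\gamma-\gamma_n)^2}{\gamma_n(1-\gamma_n)}\{1+o_p(1)\}.\tag{F.1}
$$

Let $\hat h_d$ and $\hat\zeta_d$ correspond to the empirical distributions. Let $\tilde\zeta_d$ be the empirical variance of the values $h_d(Y_{di})$.

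Given $Y_{di}$, the variable $\hat h_d(Y_{di})$ is a U-statistic of the other samples, with mean $h_d(Y_{di})$. By the Hoeffding decomposition, its conditional variance is at most $h_d(1-h_d)/m$. The triangle inequality for standard deviations then gives, for any distributions,

$$
E\left(\hat\zeta_d^{1/2}-\tilde\zeta_d^{1/2}\right)^2\le\gamma(1-\gamma)/m .\tag{F.2}
$$

**Part (i).** By Lemma E.1, $n\zeta\to\infty$. The linear part in (A.3) has variance $\tau^2=\sum_d\zeta_d/n_d\ge\zeta/n$, so $m\tau\to\infty$. Its summands are bounded by $1/m$, and $E\Delta^2\le m^{-2}$. Lindeberg's theorem gives $(\hat\gamma-\gamma_n)/\tau\to N(0,1)$, and (F.1) gives the $\chi^2_1$ limit.

Because $0\le h_d\le1$,

$$
E|\tilde\zeta_d-\zeta_d|\le(\zeta_d/n_d)^{1/2}+\zeta_d/n_d=o(\zeta).
$$

With (F.2), this gives $\hat\zeta_d-\zeta_d=o_p(\zeta)$. Also, $\hat\gamma/\gamma_n$ and $(1-\hat\gamma)/(1-\gamma_n)$ tend to 1 in probability.

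Along almost surely convergent subsequences, the limit just proved therefore applies to the empirical distributions. Thus $w_n\ell^*$ converges conditionally to $\chi_1^2$, in probability. Its median converges as well, and so $\hat w/w_n\to1$.

**A construction for parts (ii) and (iii).** We use a small contamination, in the spirit of Bahadur and Savage (1956). Pass to a subsequence on which $\Lambda_n$ is bounded and $\gamma_n$ tends to 1 or to 0.

Write $[d:p]$ for mass $p$ of class $d$, spread uniformly on a unit interval. We list disjoint intervals from left to right, and primes refer to these uncontaminated distributions.

- If $\gamma_n\to1$, take $[1:1-p],[2:p],[1:p],[2:1-p],[3:1],\dots,[M:1]$. Then $1-\gamma'=p^2$ and $\zeta'\le2p^3$.
- If $\gamma_n\to0$, take $[2:1-p],\dots,[M:1-p],[1:p],\dots,[M:p],[1:1-p]$. Then $\gamma'=p^M$ and $\zeta'\le Mp^{2M-1}$.

Fix $\xi>0$. Independently, with probability $\xi/n_1$, replace each class 1 observation by a draw from a further interval. This interval lies on the far right in the first case and on the far left in the second. On it, $h_1$ is a constant $h^\circ$, equal to 0 in the first case and at least $(1-p)^{M-1}$ in the second.

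The contaminated distributions have VUS $\gamma'+\xi(h^\circ-\gamma')/n_1$. Since $n\gamma_n(1-\gamma_n)\to\infty$, the intermediate value theorem lets us choose $p$, for large $n$, so that this equals $\gamma_n$. Then $\gamma'\sim\gamma_n$ and $1-\gamma'\sim1-\gamma_n$. Consequently $p\to0$ and $n\zeta'=O(\Lambda_n)$.

Let $T_n$ be the number of replacements, and put $Z_n=n_1(\hat\gamma'-\gamma')$. These variables are independent, and $T_n$ converges in law to a Poisson variable $T$ with mean $\xi$. By (A.3), $EZ_n^2=O(\Lambda_n)+o(1)$.

Each replacement changes $n_1\hat\gamma$ by a difference of two $[0,1]$-valued variables with means $h^\circ$ and $\gamma'$. One of these means tends to 0 and the other to 1. Hence

$$
X_n:=n_1(\hat\gamma-\gamma_n)=Z_n\pm(T_n-\xi)+o_p(1),\tag{F.3}
$$

with the minus sign in the first case.

**Part (ii).** Along a further subsequence, $X_n$ converges in law to $X=Z\pm(T-\xi)$, with $Z$ and $T$ independent.

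Suppose that $c_n\ell(\gamma_n)\to\chi^2_1$. By (F.1), some deterministic multiples of $X_n^2$ then converge to $\chi_1^2$. Since $X$ is not identically zero, this forces $cX^2\sim\chi_1^2$ for some $0<c<\infty$. Thus $Ee^{bX^2}<\infty$ for small $b>0$.

However, $Ee^{b(z\pm T)^2}=\infty$ for every real $z$ and every $b>0$. By independence, $Ee^{bX^2}=\infty$, a contradiction.

**Part (iii).** Now $Z_n\to0$ in probability. Consider the event $T_n=0$, whose probability tends to $e^{-\xi}$. On it the data are uncontaminated, and (F.1) and (F.3) give

$$
n\gamma_n(1-\gamma_n)\,\ell(\gamma_n)\to\xi^2/\rho_1^2>0
$$

in probability.

For the uncontaminated data, $E\tilde\zeta_d\le\zeta_d'=o(1/n)$ and $\gamma'(1-\gamma')\to0$. Hence (F.2) gives $n\hat\zeta_d\to0$ in probability. Applying (A.3) to the empirical distributions gives $n^2\mathrm{Var}^*(\hat\gamma^*)\to0$ in probability.

The Kullback–Leibler divergence is bounded by the $\chi^2$ divergence, so

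$$
\mathrm{Med}^*(\ell^*)\le2E^*\ell^*\le\frac{4n\,\mathrm{Var}^*(\hat\gamma^*)}{\hat\gamma(1-\hat\gamma)}=o_p\!\left\{\frac1{n\gamma_n(1-\gamma_n)}\right\}.
$$

Thus $\hat w\ell(\gamma_n)\to\infty$ in probability on $\{T_n=0\}$, and the coverage is at most $1-e^{-\xi}+o(1)$. Every subsequence has a further subsequence to which this argument applies, and $\xi$ is arbitrarily small. This proves (iii). ∎
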